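# Active clustering when almost every arm is alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study active clustering with bandit feedback when the number $K$ of groups is at least half the number $n$ of arms. The learner then has to locate $r=n-K$ duplicates. Existing non-asymptotic lower bounds stop at $K=n/2$. In the Gaussian model, we determine the minimax budget up to a universal constant for every $r\le n/2$, every dimension and every confidence level $\delta\le1/100$. It can be much smaller than the budget of the ACB algorithm. When the dimension $d$ is large compared to $\log n$ and $r=n^{\rho+o(1)}$ with $\rho<1$, we also obtain the exact constant. The budget is asymptotic to

$$\frac{2r}{2r+1}\,\max\Big\{1+\sqrt\rho,\ \sqrt{1-\rho}+\tfrac12\sqrt{5\rho}\Big\}\,\frac{\sigma^2}{\Delta^2}\,n\sqrt{8d\log n},$$

where $\sigma^2$ is the noise variance and $\Delta$ is the minimal gap. The two terms of the maximum come from two different least favourable geometries. The upper bounds are achieved in polynomial time.

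**Keywords:** active clustering, pure exploration, duplicate detection, Gaussian model, sharp constant

## 1 Introduction

### 1.1 What does it cost to find a duplicate?

In active clustering, a learner repeatedly samples noisy arms in order to decide which of them share a mean. Thuot [Thu] introduces the ACB algorithm for any number $2\le K\le n$ of groups. He singles out a regime where $K$ is close to $n$, and he expresses the hope that the budget

$$\frac{\sigma^2}{\Delta^2}\Big(n\log(n/\delta)+\sqrt{dKn\log(n/\delta)}\Big)\tag{1}$$

is optimal. The corresponding lower bound was proved in [TCGV24] for $K\le n/2$.

Beyond $n/2$, some groups are necessarily singletons. For $K=n$ no sample is needed, and for $K=n-1$ the task is to find one pair of identical arms. We ask whether a few duplicates are cheaper to find than a full partition.

In fixed dimension they are: one duplicate costs a bounded number of samples per arm when $\sigma/\Delta$ and $\delta$ are fixed. Once $d\ge\log n$, a single duplicate already costs the whole of (1) for polynomially small $\delta$. For $d\gg\log n$, the effect of $r$ is in the constant, which we compute.

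### 1.2 Organization

Section 2 gives the setting and the related work. Section 3 determines the budget up to a constant, and Section 4 gives the exact constant. The lemmas are proved in Section 5. The Appendix states the concentration inequalities that we use.

## 2 The duplicate problem

### 2.1 Setting and notation

A sample of arm $a\in[n]$ has law $\mathcal N(\mu_a,\sigma^2I_d)$. An environment is *admissible* if the means take exactly $K=n-r$ values, at mutual distance at least $\Delta$. The learner knows $n,r,d,\sigma,\Delta$. An arm is *duplicated* if its group is not a singleton. There are at most $2r$ such arms.

**Definition 1.** A strategy is $\delta$-PAC if, in every admissible environment, it stops almost surely and returns the true partition with probability at least $1-\delta$. We write $T^*$ for the infimum, over such strategies, of the worst-case expected number of samples.

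We divide all observations by $\Delta$, so that $D_{ab}=\|\mu_a-\mu_b\|^2\in\{0\}\cup[1,\infty)$. Each sample has *weight* $\Delta^2/\sigma^2$. A *reading of weight $t$* of arm $a$ is a vector $\mu_a+\xi_a$ with $\xi_a\sim\mathcal N(0,I_d/t)$. It is obtained by averaging $\lceil t\sigma^2/\Delta^2\rceil$ fresh samples and adding noise if necessary.

For readings of $a$ and $b$ with weights $t$ and $t'$, let $\hat D_{ab}$ be their squared distance minus $d/t+d/t'$. Then

$$\hat D_{ab}=D_{ab}+2\langle\mu_a-\mu_b,\xi_a-\xi_b\rangle+N_a+N_b+C_{ab},\tag{2}$$

where $N_a=\|\xi_a\|^2-\mathbb E\|\xi_a\|^2$ and $C_{ab}=-2\langle\xi_a,\xi_b\rangle$. We put $\phi(x)=x+\sqrt{dx}$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $c_0$ is a large universal constant.

**Remark 1.** In lower bounds, we view the samples of arm $a$ as increments of a Brownian motion $W_a$ with drift $\mu_a$, with weight playing the role of time. A transcript with final weights $(t_a)$ has likelihood proportional to $\prod_a\exp(\langle\mu_a,W_a(t_a)\rangle-t_a\|\mu_a\|^2/2)$. Likelihood ratios therefore have the same expression as if the $t_a$ had been fixed in advance.

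**Remark 2.** Consider configurations in a known bounded set, with at most $n-r$ arms and $r'\in[1,r]$ duplicates. They can be completed into admissible environments by adding known, distant means: one group of size $r-r'+1$, and singletons. We use this padding in the lower bounds.

### 2.2 Related work

Yang, Zhong and Tan [YZT24] introduced clustering with bandit feedback and studied the limit $\delta\to0$ for a fixed environment; see also [CRB26]. The closest result is [TCGV24], which shows that (1), plus $n$, is the optimal order for balanced groups when $n\ge2K$. A kernel version appears in [TVGV26]. For $K>n/2$, the best previous bound that we know is the upper bound (1) of [Thu].

Several of our ingredients have precedents. Replacing $\log n$ by the logarithm of the number of targets is familiar from sequential sparse recovery [MN14], and elimination with doubling sample sizes is used in [Thu, Section 6]. A mutual information of $\log n$ between matched items is a known threshold in non-adaptive database alignment [DCK19]. Lemma 7 combines sampling arguments for the cut norm [AVKK03, RV07] with the truncation used in soft covering [HV93]. Our second least favourable geometry consists of hubs, in the sense of [RNI10].

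## 3 The budget up to a constant

### 3.1 Main result

The algorithm alternates two steps. It proposes a partition that is right with constant probability, and then it checks the $r$ proposed equalities. Since $K$ is known, the other arms never need to be examined at confidence $\delta$.

**Algorithm 1.** For $i=1,2,\dots$:

1. *Proposal.*
   - If $d\ge\log n$, read every arm with weight $c_0\phi(\log(2n^2))$ and link the pairs with $\hat D_{ab}\le1/2$.
   - If $d<\log n$, let $x_j=2^j(d+\log(32r))$, let $J$ be the first index with $x_J\ge\log(8n)$, and make all arms active. For $j=0,\dots,J$, read the active arms with weight $c_0x_j$, link those whose readings are within distance $1/4$, and deactivate the arms without a link. Keep the links of level $J$.
2. *Check.* If the links form $K$ connected components on $[n]$, take a spanning forest. For each of its $r$ edges, read both ends with weight $c_0\phi(\log(2^ir/\delta))$. Return the components if every edge has $\hat D_{ab}\le1/2$.

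**Theorem 1.** *For $n\ge8$, $1\le r\le n/2$, $d\ge1$ and $\delta\le1/100$,*

$$T^*\asymp n+\frac{\sigma^2}{\Delta^2}\Big[n\log(2r)+n\sqrt{d\,(d\wedge\log n)}+r\log\tfrac1\delta+r\sqrt{d\log\tfrac1\delta}\Big].$$

*Algorithm 1 is $\delta$-PAC and attains this order.*

### 3.2 Proof of Theorem 1

**First step: the upper bound.** Put $A=\log(2r)+\sqrt{d(d\wedge\log n)}$.

**Lemma 1.** *A proposal is correct with probability at least $3/4$. Its expected budget is $\lesssim n+nA\sigma^2/\Delta^2$.*

A partition into $K$ groups that refines the true one equals it. A wrong proposal with $K$ groups thus has a forest edge between distinct means. By (F1) of the Appendix, it is accepted in round $i$ with probability at most $2^{-i}\delta$. A correct proposal is rejected with probability at most $2^{-i}\delta$. Hence the algorithm is $\delta$-PAC, and it reaches round $i$ with probability at most $2^{1-i}$. The upper bound follows because $\phi$ is subadditive and $\phi(\log 2r)\lesssim A$.

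**Second step: the terms $n$ and $n\log(2r)$.** We run the strategy with one duplicate too many. It must overlook one of them, and by symmetry it rarely overlooks a prescribed one.

**Lemma 2.** *Let $\Pi_0,\Pi_1$ be priors on the means of $q$ arms, under which all norms are at most $2$ and distinct means are at distance at least $1$. Assume that there is no duplicate under $\Pi_0$ and exactly one under $\Pi_1$. Let $1\le r'\le r$, $S>r'$ and $Sq\le n-r$. A $\delta$-PAC strategy with worst-case expected budget $T$ yields a sequential test on $q$ arms such that:*

- *under $\Pi_0$, it accepts with probability at least $1-\delta$ and has expected budget at most $T/(S-r')$;*
- *under $\Pi_1$, it accepts with probability at most $1/(r'+1)$.*

Take $q=2$, $S=\lfloor n/4\rfloor$ and $r'=r\wedge\lfloor S/2\rfloor$. The means are $0$ and a fixed unit vector under $\Pi_0$, and both $0$ under $\Pi_1$. The acceptance probabilities differ by at least $0.49$, so the test draws a sample with probability at least $0.49$. This gives $T^*\gtrsim n$.

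If $w$ is the expected weight under $\Pi_0$, the Kullback–Leibler divergence between the transcripts is at most $w/2$. Data processing [KCG16, Lemma 1] gives $w/2\ge\mathrm{kl}(0.99,1/(r'+1))\gtrsim\log(2r)$. This gives the term $n\log(2r)$.

**Third step: the term $n\sqrt{d(d\wedge\log n)}$.** The following construction is used again in Section 4. Fix $\eta\in(0,1/100]$ and put

$$\gamma=\frac{1+\eta}{2d},\qquad u_q=\frac{\sqrt{8d\log q}}{1+\eta},\qquad\text{so that}\quad d\gamma^2u_q^2=2\log q.$$

Under $\mathbb P_j$, there are $q$ arms. The groups are $j$ disjoint uniformly random pairs $e_1,\dots,e_j$ and singletons. The centers are independent with law $\mathcal N(0,\gamma I_d)$. They are $1$-separated and have norm at most $2$, except with probability $q^2e^{-cd}$, where $c=c(\eta)>0$.

A *packet strategy* observes the Brownian motions on successive intervals of length $\eta u_q$, and stops after a bounded number of them. Write $\lambda_au_q$ for the final weight of arm $a$. A pair is *hidden* if

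$$\lambda_a\lambda_b\le1-\eta\quad\text{and}\quad\lambda_a\vee\lambda_b\le1/\eta,$$

and *exposed* otherwise. Let $h$ be the proportion of hidden pairs. Any strategy of total weight at most $xqu_q$, with $x\le1$, can be run from packets with $\sum_a\lambda_a\le(x+\eta)q$. Markov's inequality then gives, for large $q$,

$$1-h\le x^2+6\eta.\tag{3}$$

**Lemma 3.** *Fix $j\ge0$, and let $q\to\infty$ and $d/\log q\to\infty$. Let $E$ be an event determined by the transcript and $e_1,\dots,e_j$, and let $\hat e$ be a pair computed from the transcript. Uniformly over packet strategies, $E$ and $\hat e$,*

$$\mathbb P_{j+1}(E,\ e_{j+1}\text{ hidden})=\mathbb E_j[h\mathbf 1_E]+o(1),\qquad\mathbb P_{j+1}(e_{j+1}=\hat e,\ e_{j+1}\text{ hidden})=o(1).$$

Take $\eta=1/100$. Let $\Pi_0,\Pi_1$ be $\mathbb P_0,\mathbb P_1$ conditioned on separation and on norms at most $2$, and apply Lemma 2 with $r'=1$.

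Suppose that the test has expected weight at most $qu_q/100$ under $\Pi_0$. Truncated at weight $qu_q/10$, it still accepts with probability at least $0.89$, and $h\ge0.93$ by (3). By Lemma 3, it accepts under $\Pi_1$ with probability at least $0.8-o(1)$. This contradicts Lemma 2 when $q\ge c_1$ and $d\ge c_1\log q$, for some universal $c_1$.

Choose $q=\lfloor(n/4)\wedge e^{d/c_1}\rfloor$ and $S=\lfloor n/(2q)\rfloor$. If $q\ge c_1$, the strategy needs expected weight at least

$$(S-1)qu_q/100\gtrsim n\sqrt{d(d\wedge\log n)}.$$

If $q<c_1$, then $d$ or $n$ is bounded, and this term is covered by the second or the fourth step respectively.

**Fourth step: the confidence terms.** Use $r'=r\wedge\lfloor n/6\rfloor$ distant blocks of three arms. Up to a known translation, a block has means $(0,\mu,0)$, with $\mu$ uniform on $\{\pm d^{-1/2}\}^d$ independently across blocks. If $w$ is the worst-case expected weight, some block receives at most $w/r'$ on average.

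Let $E$ be the event that this block receives weight at most $t=4w/r'$ and that the partition just described is returned. Then $\mathbb P(E)\ge1/2$. Let $\mathbb P'$ and $\mathbb Q$ be the laws when the block is changed to $(0,\mu,\mu)$ and $(0,0,0)$. Then $\mathbb P'(E)\le\delta$.

The likelihood ratio against $\mathbb Q$ for a total weight $s$ on the mean $\mu$ is $L_s=\prod_{i\le d}e^{-s/(2d)}\cosh(\sqrt{s/d}\,g_i)$, with $g_i$ standard Gaussian. Put $\psi(s)=s\wedge(s^2/d)$. Using $1/\cosh y\le1\wedge(1-y^2/2+y^4/4)$ for the second bound, we get

$$\mathbb E_{\mathbb Q}L_s^2=\cosh(s/d)^d\le e^{\psi(s)},\qquad\mathbb E_{\mathbb Q}L_s^{-1}\le e^{\psi(s)}.$$

The event $E$ depends on each arm of the block only up to weight $t$. Cauchy–Schwarz gives $1/4\le\mathbb Q(E)e^{\psi(t)}$ and $\mathbb Q(E)^2\le\delta e^{\psi(2t)}$. Thus $6\psi(t)\ge\log(1/(16\delta))$, and $w\gtrsim r\phi(\log(1/\delta))$. ∎

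### 3.3 Comments on Theorem 1

**Optimality of (1).** Take $\delta=n^{-2}$, as in [Thu], and $\Delta\le\sigma$. For $K\ge n/2$, the order (1) is optimal if and only if $d+\log r\gtrsim\log n$.

**Comparison with uniform sampling.** For bounded $r,d$ and fixed $\delta$, a bounded average weight per arm is enough. Uniform sampling needs weight $\gtrsim\log n$ per arm, by Fano's inequality applied to the position of one duplicate among the two-arm blocks of the second step.

**An unknown gap.** The doubling trick costs little in [Thu], but here ignorance of $\Delta$ is expensive. Suppose that a strategy is $\delta$-PAC for every gap. In the environment of the second step, merge one block of distinct arms and separate one duplicated pair by an arbitrarily small amount. This preserves $K$, so data processing forces expected weight at least $2\,\mathrm{kl}(1-\delta,\delta)$ on that block. The total is $\gtrsim n\log(1/\delta)$, a loss of order at least $n/r$ as $\delta\to0$.

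## 4 The exact constant in high dimension

### 4.1 Main result

Put

$$t_*=\sqrt{8d\log n},\qquad\Psi(\rho)=\max\Big\{1+\sqrt\rho,\ \sqrt{1-\rho}+\tfrac12\sqrt{5\rho}\Big\}.$$

The next algorithm gives each visited arm a *light* reading, and gives a *heavy* reading to a vanishing fraction of the arms. To select them, it learns the local geometry from two random sets. *Probes* measure how isolated an arm is. *Witnesses* estimate how many arms as isolated as $b$ would look as close to $a$ by chance.

**Algorithm 2** (parameters $\tau>1$ and $\epsilon>0$, with $1/\epsilon$ an integer). Light readings have weight $t=\tau t_*$ and heavy readings have weight $t\sqrt{\log n}$. To *promote* an arm is to give it a heavy reading, which then replaces its light one.

1. Draw independent sets $\mathcal P$ and $\mathcal W$, each containing every arm independently with probability $1/\log n$. Promote their elements.
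2. For an arm with a reading, let $\hat R_a=3\wedge\min_{\ell\in\mathcal P}\hat D_{a\ell}$, where $\hat D_{\ell\ell}=0$. An ordered pair of light arms $(a,b)$ is *suspicious* if $\hat D_{ab}\le3/4$ and
$$\sum_{s\in\mathcal W:\ \hat R_s\ge\hat R_b-3\epsilon}n^{-\tau^2(\hat D_{as}-\hat D_{ab}-3\epsilon)_+^2}\le n^{-\epsilon}.\tag{4}$$
3. Visit the arms in uniformly random order, giving a light reading to those that are not heavy. After each visit, apply the following rules as long as possible:
   - (i) promote a light arm $a$ if $\hat D_{as}\le1/2$ for some heavy $s$;
   - (ii) promote both arms of a suspicious pair.
4. Link heavy arms when $\hat D_{ab}\le1/2$. As soon as there are $K$ components on $[n]$, return them. If this never happens, run Algorithm 1 with confidence $\delta/2$.

**Theorem 2.** *Let $n\to\infty$ with $d/\log n\to\infty$ and $\log r/\log n\to\rho\in[0,1)$. Assume that $\delta\to0$, $\log(1/\delta)=O(\log n)$ and $t_*\sigma^2/\Delta^2\to\infty$. Then*

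$$T^*=(1+o(1))\,\frac{2r}{2r+1}\,\Psi(\rho)\,\frac{\sigma^2}{\Delta^2}\,n\sqrt{8d\log n}.$$

*For each $\tau>\Psi(\rho)$ and small enough fixed $\epsilon$, Algorithm 2 is $\delta$-PAC for large $n$, and its expected budget is at most this expression with $\tau$ in place of $\Psi(\rho)$.*

The last assumption only makes rounding negligible. It holds whenever $\Delta\le\sigma$.

### 4.2 Proof of Theorem 2

From now on, $c>0$ may depend on the fixed parameters, but not on the environment.

**First step: the upper bound.** By (F1), all comparisons between heavy readings are correct with probability at least $1-\delta/2$. The components then refine the true partition, so Algorithm 2 is $\delta$-PAC.

**Lemma 4.** *The expected number of promotions in Step 3 is $O(n^{1-c})$.*

**Lemma 5.** *If $\tau>\Psi(\rho)$ and $\epsilon$ is small enough, then with probability $1-O(n^{-c})$ the algorithm stops no later than its visit to the last duplicated arm.*

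The expected position of that arm is at most $\frac{2r}{2r+1}(n+1)$. By Lemma 4, the heavy readings have expected total weight $o(nt)$. The call to Algorithm 1 has expected weight $O(nt)$ and occurs with vanishing probability. Letting $\tau\downarrow\Psi(\rho)$ proves the upper bound.

**Second step: the lower bound for $\rho=0$.** Fix $j\le r$ and use $\mathbb P_j$ with $q=n-r$, padded as in Remark 2. Fix $x\in(0,1)$ with $y=x^2+6\eta<1$. Truncate the strategy at weight $xqu_q$ and run it from packets.

By (3), the proportion of exposed pairs is at most $y$. Add packets cyclically until it reaches $y$. One packet changes this proportion by at most $2/q$, so $h=1-y+o(1)$ on every run.

Let $p_i=\mathbb P_i(e_1,\dots,e_i\text{ exposed})$. Exchangeability of the pairs and repeated use of Lemma 3 give, for each fixed $k$,

$$1=\sum_{i=0}^k\binom ki p_i(1-y)^{k-i}+o(1).$$

By induction, $p_k=y^k+o(1)$. By the second part of Lemma 3, the strategy names a hidden true pair with probability $o(1)$. It therefore finishes correctly within weight $xqu_q$ with probability at most $y^j+o(1)$.

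The environment is admissible with probability $1-o(1)$, and $\delta\to0$. Integrating over $x$, the worst-case expected weight is at least

$$qu_q\Big(\int_0^1\big(1-(x^2+6\eta)^j\big)\,dx-o(1)\Big).$$

Letting $\eta\to0$ gives $(\frac{2j}{2j+1}-o(1))nt_*$. Along subsequences where $r$ is constant, take $j=r$. Along those where $r\to\infty$, take $j$ arbitrarily large.

**Third step: the lower bound for $\rho>0$.** There are now polynomially many pairs, so even an unlikely way for a pair to escape notice matters. Fix $v\in[0,1)$. Under $\mathbb Q_0$, the means of $q$ arms are independent with law $\mathcal N(0,(1+v)\gamma I_d)$. Under $\mathbb Q_1$, a uniformly random pair instead receives a common mean with law $\mathcal N(0,(1-v)\gamma I_d)$.

**Lemma 6.** *Let $\log q/\log n\to\beta>0$, and fix $0<x<\tau$. Let $E$ be an event for a strategy of total weight at most $xqu_n$. If $\mathbb Q_0(E)$ is bounded away from zero, then*

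$$\mathbb Q_1(E)\ge n^{-I-o(1)},\qquad I=4v^2\tau^2+\big((1-v)\tau-\sqrt\beta\big)^2.$$

*First geometry: one cloud.* Take $v=0$, $q=n-2r$ and $1<\tau<1+\sqrt\rho$, so that $I<\rho$. Add $r$ simulated pairs with centers of law $\mathcal N(0,\gamma I_d)$, shuffle all arms, and run a $\delta$-PAC strategy truncated at weight $xqu_n$.

Let $E$ be the event that it returns exactly the simulated pairs. Under $\mathbb Q_1$ there are $r+1$ exchangeable pairs, so $\mathbb Q_1(E)\le1/(r+1)$. Lemma 6 forces $\mathbb Q_0(E)\to0$. Under $\mathbb Q_0$, the untruncated strategy is correct with probability $1-o(1)$, so it uses weight greater than $xqu_n$ with probability $1-o(1)$. Letting $x,\tau\uparrow1+\sqrt\rho$ and $\eta\to0$ gives the first term of $\Psi$.

*Second geometry: many clouds, with duplicates near their middles.* Take $S=r\lceil\log n\rceil$ and $q=\lfloor(n-r)/S\rfloor$. Then $\beta=1-\rho$ and $(S-r)q\sim n$. Choose

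$$\sqrt\beta<\tau<\sqrt\beta+\tfrac12\sqrt{5\rho},\qquad v=\frac{\tau-\sqrt\beta}{5\tau},\qquad\text{so that}\quad I=\tfrac45(\tau-\sqrt\beta)^2<\rho.$$

The expected squared distance between distinct centers is at least $2\gamma d=1+\eta$. Conditioning on separation and on norms at most $2$ therefore changes $\mathbb Q_0,\mathbb Q_1$ by less than any power of $1/n$ in total variation.

Apply Lemma 2 with $r'=r$ to the conditioned priors. As above, Lemma 6 shows that under $\Pi_0$ the test accepts within weight $xqu_n$ with probability $o(1)$. The strategy thus needs expected weight $(1-o(1))(S-r)xqu_n$. Passing to the limit in $x,\tau,\eta$ gives the second term of $\Psi$. ∎

### 4.3 Comments on Theorem 2

One duplicate costs $\frac23nt_*$ in weight. The lower bound shows that no unequal allocation does better than scanning the arms in random order at weight $t_*$.

The two branches of $\Psi$ cross at $\rho_c\approx0.054$. For $\rho>\rho_c$, nearly equidistant centers are least favourable. For $0<\rho<\rho_c$, the second geometry determines the budget. There, a duplicated center is closer to its neighbours than they are to each other, and noise in the norms can disguise its arms as ordinary members of their cloud.

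## 5 Proofs of the lemmas

### Proof of Lemma 1

For $d\ge\log n$, use (F1) and a union bound. For $d<\log n$, call a reading *bad* if its error exceeds $1/8$. By (F2), this has probability at most $e^{-x_j}$ at level $j$.

With probability at least $1-2r\sum_je^{-x_j}-ne^{-x_J}\ge3/4$, no duplicated arm ever has a bad reading and no reading of level $J$ is bad. The proposal is then correct.

A singleton with a good reading can only be linked to a bad reading, and a bad reading is linked to at most one such singleton. On average, at most $2r+2ne^{-x_j}$ arms therefore survive level $j$. The expected weight is $\lesssim nx_0+r\log n$, and the expected number of readings is $\lesssim n+rJ$. Finally, $r\log n\lesssim n\log(2r)$ and $J\lesssim\log n/\log(2r)$. ∎

### Proof of Lemma 2

Simulate $r'$ blocks from $\Pi_1$ and $S-r'-1$ blocks from $\Pi_0$. Add the unknown block, order the blocks uniformly at random, and translate them by successive multiples of a vector of norm $5$. Pad as in Remark 2 and run the strategy. Accept if the blocks in which it declares a duplicate are exactly the $r'$ simulated $\Pi_1$-blocks.

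Under $\Pi_0$, the environment is admissible. Given the environment and the run, the unknown block is uniform among the $S-r'$ blocks without a duplicate. This gives the first claim. Under $\Pi_1$, it is uniform among the $r'+1$ blocks with a duplicate, and at most one of these positions leads to acceptance. ∎

### A lemma on rectangles

Let $M_\kappa(z,z')$ be the density of two standard Gaussian vectors with cross-covariance $\kappa I_d$, relative to two independent ones. The maximum in the next lemma is what allows us to handle adaptive sampling.

**Lemma 7.** *Let $(Z_a,Z'_a)_{a\le q}$ be independent pairs whose components are standard Gaussian vectors. Suppose that $q\to\infty$, $d/\log q\to\infty$, $\kappa\ge0$ and $d\kappa^2\le2(1-\zeta)\log q$ for a fixed $\zeta>0$. Then*

$$\mathbb E\max_{U,V\subset[q]}\Big|\sum_{a\in U,\,b\in V,\,a\ne b}\big(M_\kappa(Z_a,Z'_b)-1\big)\Big|=o(q^2).$$

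*Proof.* Any sum over $a\ne b$ is four times the average, over a uniform subset $B\subset[q]$, of its restriction to $a\in B$, $b\notin B$. At the price of a factor $4$, we may thus assume that $(Z_a)$ and $(Z'_b)$ are independent samples and drop the condition $a\neq b$.

Put $H=M_\kappa-1$ and $\Gamma=\mathbb E|\sum_a\varepsilon_aH(Z_a,Z'_1)|$, with independent random signs $\varepsilon_a$. Let $g_V(z)=\sum_{b\in V}H(z,Z'_b)$. The maximum is at most $\max_V\sum_a|g_V(Z_a)|$. By (F4), applied conditionally on $(Z'_b)$, its expectation is at most

$$q\,\mathbb E\max_V\mathbb E_Z|g_V(Z)|+2q\Gamma.$$

For $|f|\le1$, write $Hf(z')=\mathbb E_Z[H(Z,z')f(Z)]$. By duality,

$$\max_V\mathbb E_Z|g_V(Z)|\le\sup_{|f|\le1}\sum_b|Hf(Z'_b)|.$$

The operator $H$ kills constants and multiplies Hermite polynomials of degree $k\ge1$ by $\kappa^k$. Hence $\mathbb E|Hf|\le\kappa$. By (F4) again and the symmetry of $H$, the right-hand side has expectation at most $q\kappa+2\Gamma$. The total is at most $q^2\kappa+4q\Gamma$, and $\kappa\to0$.

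Truncating $M_\kappa$ at $q^{1-\zeta/2}$ gives

$$\Gamma/q\le q^{-1/2}+q^{-\zeta/4}+\mathbb E\big[M_\kappa\mathbf 1\{M_\kappa>q^{1-\zeta/2}\}\big].$$

The last term is a probability under the correlated law. Under that law, $\log M_\kappa$ has mean $-\frac d2\log(1-\kappa^2)\le(1-\zeta+o(1))\log q$ and variance $d\kappa^2\le2\log q$. Chebyshev's inequality concludes. ∎

### Proof of Lemma 3

Condition on $e_1,\dots,e_j$, and call the other $q-2j$ arms free. Let $Z_a(\lambda)$ be the empirical mean of a free arm at weight $\lambda u_q$, normalized to be standard Gaussian under $\mathbb P_j$. By Remark 1, merging the free arms $a,b$ multiplies the likelihood by

$$L_{ab}=M_\kappa(Z_a(\lambda_a),Z_b(\lambda_b)),$$

where $\kappa$ depends only on $\lambda_a,\lambda_b$ and satisfies $\kappa\le\gamma u_q\sqrt{\lambda_a\lambda_b}$. If either weight is zero, then $L_{ab}=1$. Therefore

$$\mathbb P_{j+1}(E,\ e_{j+1}\text{ hidden})=\binom{q-2j}2^{-1}\mathbb E_j\Big[\mathbf 1_E\sum_{\{a,b\}\text{ free and hidden}}L_{ab}\Big].$$

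For hidden pairs, $d\kappa^2\le2(1-\eta)\log q$, and $(\lambda_a,\lambda_b)$ takes a bounded number of values. Each value corresponds to a rectangle $U\times V$. By Lemma 7, replacing every $L_{ab}$ by $1$ changes the right-hand side by $o(1)$. Almost all pairs are free, so the first claim follows. The second follows in the same way, because a single pair is also a rectangle. ∎

### Proof of Lemma 4

Generate a light and a heavy reading of every arm in advance. Below, $N_a$ and $C_{ab}$ refer to light readings. Put $R_a=3\wedge\min_{\ell\in\mathcal P}D_{a\ell}$. For each $a$, split the arms $b$ with $1\le D_{ab}\le4$ into a bounded number of *classes*, according to $(\lfloor D_{ab}/\epsilon\rfloor,\lfloor R_b/\epsilon\rfloor)$.

By (2), the Appendix and Chernoff's bound, the following hold together on an event $\Omega$ of probability $1-O(n^{-c})$.

- **(a)** Uniformly over pairs, and up to an error $o(1)(1+D_{ab})$, the difference $\hat D_{ab}-D_{ab}$ equals $0$ if both readings are heavy, $N_a$ if only $a$ is light, and $N_a+N_b+C_{ab}$ if both are light.
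- **(b)** We have $|N_a|\le1$ and $|C_{ab}|\le2$ for all $a\ne b$.
- **(c)** For every $s$, at most $\log^3n$ arms $a$ satisfy $D_{as}<R_s$.
- **(d)** Every class $B$ with $|B|>\log^3n$ contains at least $|B|/(2\log n)$ witnesses.

In (a), the linear term is negligible because $t/\log n\to\infty$, and the quadratic terms involving a heavy reading are $O(\log^{-1/4}n)+o(1)$. Property (c) holds when the $\lfloor\log^3n\rfloor$ arms nearest to each $s$ include a probe.

Call an arm *typical* if $|N_a|\le\epsilon$. By (F3), the expected number of atypical arms is $O(n^{1-c})$. On $\Omega$, rule (i) only promotes atypical or duplicated arms. Each arm is promoted at most once, and rule (ii) promotes two arms at a time. It thus remains to count suspicious pairs of typical arms with different means.

Let $(a,b)$ be such a pair. By (a) and (b), $b$ belongs to a class $B$ of $a$.

If $|B|\le\log^3n$, the condition $\hat D_{ab}\le3/4$ forces $C_{ab}\le-1/5$ for small $\epsilon$. This has probability $O(n^{-c})$.

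Otherwise, every witness $s\in B$ satisfies $\hat R_s\ge\hat R_b-3\epsilon$ and $\hat D_{as}-\hat D_{ab}-3\epsilon\le-C_{ab}$. Then (4) and (d) force

$$n^{-\tau^2(-C_{ab})_+^2}\le2n^{-\epsilon}\log n/|B|.$$

The classes are independent of the light readings, so by (F3) this has probability at most $n^{-\epsilon+o(1)}/|B|$. Summing over $b$, the classes and $a$ gives $O(n^{1-c})$. ∎

### Proof of Lemma 5

Choose one pair in each group of size at least two. We have $\tau>1+\sqrt\rho\ge2\sqrt\rho$. By (F3), with probability $1-O(n^{-c})$, all duplicated arms have $N_a\le2/5$ and all chosen pairs have $\hat D_{ab}\le3/4$.

On this event and $\Omega$, once a group has a heavy member, rule (i) promotes all its visited members. It suffices to treat a group that avoids $\mathcal P\cup\mathcal W$, and to show that its chosen pair is suspicious in one of its two orders. Choose the order with $N_b\le N_a$.

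Call $s$ a *follower* of the group if $1\le D_{as}<R_s$. Let $\beta\in[0,1]$ be the smallest multiple of $\epsilon$ such that the group has at most $n^\beta$ followers. Its only source of randomness is $\mathcal P$. By (c), all groups together have at most $n\log^3n$ followers, counted with multiplicity. The number of non-singleton groups with a given $\beta$ is therefore at most

$$n^{\min(\rho,\,1-\beta+\epsilon)+o(1)}.\tag{5}$$

By (a), $\hat R_b\ge1+N_b-o(1)$. Every witness in (4) thus has $R_s\ge1+N_b-3\epsilon-o(1)$. Using $D_{as}\ge R_s$ for non-followers and $D_{as}\ge1$ for followers, we get

$$\hat D_{as}-\hat D_{ab}-3\epsilon\ge\begin{cases}1-C_{ab}-7\epsilon&\text{for non-followers,}\\1-C_{ab}-N_b-7\epsilon&\text{for followers.}\end{cases}$$

Put $\epsilon'=7\epsilon+\sqrt{2\epsilon}$. The sum in (4) is at most $2n^{-2\epsilon}$ as soon as

$$C_{ab}\le1-\frac1\tau-\epsilon'\qquad\text{and}\qquad C_{ab}+\frac{N_a+N_b}2\le1-\frac{\sqrt\beta}\tau-\epsilon'.$$

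These conditions are symmetric in $a,b$. By (F3) and (5), for small $\epsilon$ they hold for all groups with probability $1-O(n^{-c})$, provided that

$$(\tau-1)^2>\rho\qquad\text{and}\qquad\tfrac45(\tau-\sqrt\beta)^2>\min(\rho,1-\beta)\quad\text{for all }\beta\in[0,1].$$

The second condition reads $\tau>\max_{z\le\rho}(\sqrt{1-z}+\frac12\sqrt{5z})$. This function of $z$ increases on $[0,5/9]$ and never exceeds $3/2$, while $1+\sqrt\rho>3/2$ for $\rho>5/9$. Both conditions thus follow from $\tau>\Psi(\rho)$. ∎

### Proof of Lemma 6

When the strategy stops, at least $(1-x/\tau)q$ arms have weight at most $t=\tau u_n$. Call this set $U$, and sample its arms further up to weight exactly $t$.

Let $Z_a$ be the empirical mean at weight $t$, normalized to be standard Gaussian under $\mathbb Q_0$. If $\{a,b\}$ is the planted pair, the coordinates of $(Z_a,Z_b)$ are independent with covariance

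$$\Sigma'=I_2+\frac{\gamma t}{1+(1+v)\gamma t}\begin{pmatrix}-2v&1-v\\1-v&-2v\end{pmatrix},\qquad\gamma t=\tau\sqrt{2\log n/d}\to0.$$

Let $L$ be the density of this law relative to the standard one. By Remark 1,

$$\mathbb Q_1(E)\ge q^{-2}\,\mathbb E_{\mathbb Q_0}\Big[\mathbf 1_E\sum_{a\ne b\in U}L(Z_a,Z_b)\Big].\tag{6}$$

Fix a small $\zeta>0$ and define $\kappa>0$ by $d\kappa^2=2(1-\zeta)\log q$. Let $\Sigma$ have unit diagonal and off-diagonal entries $\kappa$. Both $\Sigma$ and $\Sigma'$ tend to $I_2$. Under the law with density $M_\kappa$, the quadratic form $\log(M_\kappa/L)$ therefore has mean

$$(1+o(1))\tfrac d4\|\Sigma-\Sigma'\|_F^2=(I_\zeta+o(1))\log n$$

and variance $O(\log n)$. Here $I_\zeta$ is $I$ with $(1-\zeta)\beta$ in place of $\beta$. Chebyshev's inequality gives

$$\mathbb E_{\mathbb Q_0}\big[M_\kappa\mathbf 1\{L<n^{-I_\zeta-\zeta}M_\kappa\}\big]=o(1).$$

Combine this with Markov's inequality and Lemma 7. With $\mathbb Q_0$-probability $1-o(1)$, simultaneously for all $U$,

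$$\sum_{a\ne b\in U}L(Z_a,Z_b)\ge n^{-I_\zeta-\zeta}\big(|U|^2-o(q^2)\big).$$

Insert this into (6) and let $\zeta\to0$. ∎

## 6 Conclusion

For $K\ge n/2$, the budget splits into a search cost paid on all arms and a confidence cost paid only on the duplicates. Theorem 1 gives both up to constants, and Theorem 2 gives the search cost exactly in high dimension. We have not determined the constant when $r=n^{1-o(1)}$ or when $d=O(\log n)$.

## A Appendix: concentration inequalities

If $Q=\sum_i\alpha_i(g_i^2-1)$, with independent standard Gaussian $g_i$ and real $\alpha_i$, then [BLM13, Section 2.4]

$$\mathbb P\Big(Q\ge\sqrt{2x\operatorname{Var}Q}+2x\max_i|\alpha_i|\Big)\le e^{-x}.$$

Together with the Gaussian tail bound and (2), this gives (F1)–(F3).

**(F1)** For $x\ge1$ and readings of weight at least $c_0\phi(x)$, the test $\hat D_{ab}\le1/2$ decides whether $\mu_a=\mu_b$ with error probability at most $e^{-x}$.

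**(F2)** For $x\ge d$, a reading of weight $c_0x$ has error at most $1/8$ with probability at least $1-e^{-x}$.

**(F3)** Let both weights be $\tau t_*$ and let $d/\log n\to\infty$. Uniformly for bounded $y\ge0$,

$$\mathbb P(\pm Q\ge y)\le n^{-\tau^2y^2/w+o(1)},$$

where $w=\frac12,\ 1,\ \frac54,\ 2$ for $Q=N_a$, $C_{ab}$, $C_{ab}+\frac12(N_a+N_b)$, $C_{ab}+N_a+N_b$ respectively. Indeed, $\operatorname{Var}Q=4wd/(\tau t_*)^2$ and $\max_i|\alpha_i|=O(1/t_*)$.

**(F4)** Symmetrization and the contraction principle [LT91] give, for i.i.d. $Z_a$, independent random signs $\varepsilon_a$ and a separable family of integrable functions $g$,

$$\mathbb E\sup_g\sum_{a\le q}|g(Z_a)|\le q\sup_g\mathbb E|g(Z_1)|+2\,\mathbb E\sup_g\sum_{a\le q}\varepsilon_ag(Z_a).$$
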